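# Limits of multicoding in frequency-dependent synaptic plasticity: extremal spike patterns of a calcium-based model with a resetting NMDA current

Claude

*Autonomous unpublished manuscript*

## Abstract

Spike trains with the same mean rate can leave a synapse with different weights, and this has been taken as evidence for a code beyond the firing rate. However, a slowly changing rate has the same effect. Here, we ask whether a firing pattern can produce a weight that slow rate modulation cannot. We use the calcium-based model analyzed by Hata et al., in which each spike resets a decaying NMDA current, the voltage factor is held constant, and the weight is the long-time average of a U-shaped function of calcium. For potentiation the answer is no: the largest weight over all spike trains of a given rate is exactly the concave envelope of the constant-interval frequency curve. For depression the answer can be yes. With two sharp calcium thresholds, long epochs of patterns with one or two intervals attain the smallest weight, and two intervals are sometimes necessary. Other U-shaped rules require patterns of any prescribed length. The extra depression never exceeds the gap between the lowest value of the frequency curve and the lowest value of the rule.

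## 1 Introduction

Under the calcium control hypothesis, moderate postsynaptic calcium causes long-term depression (LTD) and high calcium causes long-term potentiation (LTP) [1, 2, 3]. The outcome is usually summarized by a frequency curve measured with constant interspike intervals (ISIs). This curve does not describe irregular input. Migliore and Lansky [4] found that fluctuating intervals alter plasticity in a model synapse at a fixed mean frequency. Kumar and Mehta [5] found that rhythmic stimuli induce more plasticity than irregular stimuli in an NMDA receptor model. Graupner et al. [6] compared the effects of rate and timing under natural firing, and Gastaldi et al. [7] optimized periodic protocols in a model of consolidation. These studies examine selected families of inputs. To our knowledge, the extreme weights over all inputs of a given rate have not been determined for the calcium control model.

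Hata et al. [8] calculated the weight for constant-ISI, Poisson, and gamma inputs. They interpreted the differences as support for multicoding, the simultaneous use of rate and other features of the input. A dependence on pattern is, however, compatible with a synapse that responds only to the prevailing rate. Alternating long epochs at 2 Hz and 18 Hz generally give a different weight from steady input at 10 Hz, simply because the frequency curve is nonlinear. Such protocols fill the convex hull of the curve. The question is therefore whether any spike train leaves this hull.

In the present study, we answer this question for the constant-gain model of [8]. First, we prove that constant-ISI input maximizes the time per spike that calcium spends in any range of concentrations. Next, we show that no train rises above the hull for any U-shaped rule. This gives an exact counterpart, valid for all trains, of the observation on LTP in [5]. Finally, we show that trains can fall below the hull, and we determine how long the necessary patterns can be.

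We use level-crossing counts in the manner of storage theory [9], and the exchange argument for Monge arrays [10]. It is also known that a two-point potential with a twist condition of the appropriate sign is optimized at fixed points [11]. That result does not apply directly here, because our twist changes sign and spikes may arrive while calcium is still rising.

## 2 Results

### 2.1 Synaptic weights attainable at a given mean input frequency

Between consecutive spikes $t_i$ and $t_{i+1}$, calcium obeys

$$
C'(t)=g(t-t_i)-C(t)/\tau. \tag{1}
$$

Throughout, the current $g$ is a fixed positive $C^1$ function with $g'<0$ and $g(\infty)=0$. Calcium then stays below $M=\tau g(0)$. A *rule* is a bounded Borel function $\Omega$ on $[0,M]$ that is continuous at $0$. It is *U-shaped* if it is nonincreasing on $[0,x_0]$ and nondecreasing on $[x_0,M]$ for some $x_0$.

A pair $(f,w)$ with $0<f<\infty$ is *attainable* if some train $0=t_1<t_2<\cdots\to\infty$, started from $C(0)=0$, satisfies

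$$
f=\lim_{t\to\infty}\frac{\#\{i:t_i\le t\}}{t},\qquad
w=\lim_{t\to\infty}\frac1t\int_0^t\Omega(C(s))\,ds. \tag{2}
$$

No statistical assumption is made about the intervals. We write $W^+(f)$ and $W^-(f)$ for the largest and smallest attainable weights. These exist, and every weight between them is attainable (Lemma 1).

A *motif of length $N$* is a sequence of $N$ intervals repeated periodically, together with its unique periodic calcium trace. The *level* of a spike is the calcium concentration at which it arrives. Motifs of length one are the constant-ISI inputs, and their weights form the frequency curve $W_c(f)$.

Let $W_n^+$ and $W_n^-$ be the upper and lower boundaries of the closed convex hull of the points $(f,w)$ of motifs of length at most $n$. They describe what can be achieved by playing such motifs in long epochs. In particular, $W_1^+$ and $W_1^-$ are the concave and convex envelopes of $W_c$, which are the limits of slow rate modulation.

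### 2.2 Calcium dwell time per spike

For each $c\in(0,M)$, exactly one constant-ISI input has level $c$. We denote its period by $T(c)$. The *yield* $Y_\psi$ of a motif is the integral of $\psi(C(t))$ over one period, and $J_\psi(c)$ is the yield of the constant-ISI input with level $c$.

**Theorem 1.** *For every motif with levels $c_1,\dots,c_N$ and every bounded Borel function $\psi\ge0$,*

$$
Y_\psi\le\sum_{i=1}^N J_\psi(c_i). \tag{3}
$$

*If $\psi>0$ everywhere, equality holds only for constant-ISI input. Moreover, a motif of rate $f$ spends at most a fraction $fT(\theta)$ of the time above any level $\theta\in(0,M)$.*

Thus, separating the spikes of a pattern into regular cycles with the same levels loses no time in any range of concentrations.

### 2.3 Extreme synaptic weights as functions of the mean frequency

**Theorem 2.** *For every U-shaped rule and every $f>0$,*

$$
W^+(f)=W_1^+(f), \tag{4}
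$$

$$
0\le W_1^-(f)-W^-(f)\le \inf_{f'>0}W_c(f')-\min\Omega. \tag{5}
$$

The sigmoidal rule of [8] is U-shaped. Its maximal potentiation is therefore determined exactly by the constant-ISI curve. For the example parameters in Section 4.1, quadrature over the cycle of period 130 ms gives $W_c\approx0.018$. Equation (5) then locates the maximal depression to within about 0.02, on a scale where the resting weight is 0.25 and full potentiation is 1.

### 2.4 Synaptic weight under a rule with two sharp thresholds

Let $0<\alpha_1<\alpha_2<M$ and $\Omega_d<\Omega_0\le\Omega_p$, and consider

$$
\Omega(x)=
\begin{cases}
\Omega_0,&x<\alpha_1,\\
\Omega_d,&\alpha_1\le x\le\alpha_2,\\
\Omega_p,&x>\alpha_2.
\end{cases} \tag{6}
$$

Let $p(c)$ be the peak reached after a spike of level $c$ if no further spike arrives.

**Theorem 3.** *The following statements hold for the rule (6).*

*(a) The upper boundary is*

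$$
W^+(f)=\Omega_0+(\Omega_p-\Omega_0)\min\{1,fT(\alpha_2)\}.
$$

*If $p(\alpha_1)\le\alpha_2$, the lower boundary is*

$$
W^-(f)=W_1^-(f)=\Omega_0-(\Omega_0-\Omega_d)\min\{1,fT(\alpha_1)\}.
$$

*(b) For all thresholds, $W^-=W_2^-$.*

*(c) Write $g=Hg_0$, keep $g_0$, $\tau$, and the rule fixed, and let $H_*$ be the gain at which $p(0)=\alpha_2$. For every $H<H_*$ sufficiently close to $H_*$, there is a rate $f$ with $W_2^-(f)<W_1^-(f)$.*

The steep-sigmoid limit of the rule in [8] has thresholds 0.35 and 0.55 μM, and $(\Omega_0,\Omega_d,\Omega_p)=(0.25,0,1)$. The example parameters give $p(\alpha_1)\approx0.51$ μM, $T(\alpha_1)\approx137$ ms, and $T(\alpha_2)\approx78$ ms. Part (a) then describes the entire attainable region. At 5 Hz, for instance, the weight ranges from about 0.3 to 2.2 times its resting value, and slow rate modulation covers this whole range.

Part (c) applies to the same rule at a higher gain, when an isolated transient just fails to reach the LTP threshold. At some rate, alternating two different intervals then depresses the synapse more than any slow rate modulation.

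### 2.5 Effect of the shape of the rule on the most depressing pattern

The bound of two intervals in Theorem 3(b) does not extend to all U-shaped rules, and no larger bound replaces it.

**Theorem 4.** *Fix $g$, $\tau$, and $n\ge2$. There are a piecewise constant U-shaped rule with $\min\Omega<\Omega(0)<\Omega(M)$ and a rate $f$ such that*

$$
W^-(f)=W_n^-(f)<W_{n-1}^-(f).
$$

*There is also a smooth U-shaped rule with $W_n^-(f)<W_{n-1}^-(f)$.*

In the motif that we construct, $n$ spikes arrive at successively higher levels. A longer interval then returns calcium to the first level.

## 3 Discussion

We obtained four findings for the model (1)–(2). (1) Constant-ISI input maximizes calcium dwell time per spike. (2) For U-shaped rules, no pattern potentiates more than slow rate modulation can. (3) For two sharp thresholds, maximal depression requires motifs of at most two intervals, and sometimes exactly two. (4) Over all U-shaped rules the necessary motif length is unbounded, although the advantage is limited by Eq. (5).

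The asymmetry between LTP and LTD comes from the age of the NMDA current. A transient that starts higher reaches a given level on its descent later, when less current remains, and therefore passes that level faster. To maximize potentiation, there is no reason to descend through unfavorable concentrations within an active epoch. To maximize depression, calcium may have to fall below the LTD range so that the next transient does not overshoot it. It is then advantageous to assign the deepest descent to the highest transient, which falls fastest.

These results suggest a stricter test of multicoding than a comparison of two inputs with the same mean rate. A weight inside the convex hull of the frequency curve can be reproduced by rate modulation, whereas a weight outside it cannot. A weight above the hull would also indicate a mechanism absent from the present model.

The analysis has three limitations. First, it concerns long-time averages with a complete reset and a constant voltage factor, so it does not cover summating currents or timed postsynaptic spikes. Second, the gaps in Theorems 3(c) and 4 are proved to be positive, but they may be small. Third, for the sigmoidal rule of [8], we determine $W^+$ exactly but $W^-$ only within the bound (5).

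## 4 Materials and methods

### 4.1 Model

Equation (1) is the model of [8] under its Assumption 1, with

$$
g(s)=H\left(0.75e^{-s/50}+0.25e^{-s/200}\right)\qquad(s\text{ in ms}).
$$

In [8], $H$ is constant in time and is set by the mean input and background rates. To apply our results at rate $f$, one uses the corresponding $H$ and computes the entire comparison curve $W_c$ with that same $H$. Our numerical examples use $H=0.0128$ μM/ms and $\tau=80$ ms. No proof depends on them.

The weight obeys $W'=\eta(C)[\Omega(C)-W]$. For constant $\eta>0$, integration shows that the time average of $W$ is exactly $w$ in Eq. (2). This average of $\Omega$ is also the quantity calculated in [8], where the stated parameters make $\eta$ constant to a relative accuracy of $10^{-4}$.

The rule in [8] is $\Omega=0.25+\sigma_2-0.25\sigma_1$, where $\sigma_j(x)=1/(1+e^{-\beta(x-\alpha_j)})$. It is U-shaped because

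$$
\frac{\sigma_2'(x)}{\sigma_1'(x)}=\frac{\cosh^2(\beta(x-\alpha_1)/2)}{\cosh^2(\beta(x-\alpha_2)/2)}
$$

is increasing.

### 4.2 Properties of a single calcium transient

After a spike of level $c\in[0,M)$, calcium follows

$$
u(s,c)=ce^{-s/\tau}+\int_0^s e^{-(s-r)/\tau}g(r)\,dr.
$$

We have $u_s(0,c)>0$, $(e^{s/\tau}u_s)_s=e^{s/\tau}g'<0$, and $u(\infty,c)=0$. Hence $u$ increases strictly until a time $s^*(c)$ and then decreases strictly. We call $s<s^*(c)$ the *rising phase* and $s\ge s^*(c)$ the *falling phase*. The peak $p(c)=\tau g(s^*(c))$ is continuous, strictly increasing, and lies in $(c,M)$. Consequently, $s^*(c)\le s_0:=s^*(0)$.

Let $a(c,x)$ and $b(c,x)$ be the times at which $u(\cdot,c)$ rises and falls through $x$. For $x<p(c)$, the implicit function theorem shows that they are $C^1$ where defined, with $a_c<0<b_c$. The times spent per unit concentration are

$$
\rho_+(c,x)=\frac1{g(a(c,x))-x/\tau},\qquad
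\rho_-(c,x)=\frac1{x/\tau-g(b(c,x))}.
$$

Since $g$ is positive and strictly decreasing,

$$
\rho_+\text{ and }\rho_-\text{ are strictly decreasing in }c,\qquad \rho_-(c,x)\ge\tau/x. \tag{7}
$$

Let $E(c,x)$ be the time that $u(\cdot,c)$ spends above $x>0$. For fixed $x$, both $E$ and $b$ are bounded and nondecreasing in $c$. If $c<x<p(c)$, then $E=b-a$ and $E_c>0$.

Near $s^*(\bar c)$, we have $u(s,c)=p(\bar c)+(c-\bar c)e^{-s/\tau}+O((s-s^*(\bar c))^2)$. Thus, for some $\kappa>0$ and all $c$ slightly above $\bar c$,

$$
E(c,p(\bar c))\ge\kappa\sqrt{c-\bar c}. \tag{8}
$$

For $s>0$, the map $c\mapsto u(s,c)$ is a contraction of $[0,M]$ into $(0,M)$. This gives the existence and uniqueness of the periodic trace of a motif. It also shows that $T(c)=b(c,c)$ is a continuous bijection from $(0,M)$ to $(0,\infty)$. Since $T(0+)=\infty$, it is decreasing.

For $0<c'\le p(c)$, define

$$
h_\psi(c,c')=\int_0^{b(c,c')}\psi(u(s,c))\,ds,
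$$

so that $J_\psi(c)=h_\psi(c,c)$. Because of the reset, the trace after a spike depends on the past only through its level. We may therefore cut and join traces at spikes of equal level.

### 4.3 Reduction of arbitrary spike trains to motifs

**Lemma 1.** *The attainable set is convex and equals the closure, within $\{f>0\}$, of the set of motif points.*

*Proof.* Suppose that a train attains $(f,w)$ and has levels $c_1,c_2,\dots$. Its segment from $t_2$ to $t_N$ becomes a motif if we append an interval of length $b(c_N,c_2)$. This interval exists because $0<c_2\le p(0)\le p(c_N)$, and its length is bounded independently of $N$. The points of these motifs converge to $(f,w)$.

Any level $c$ can be linked to any positive level by finitely many intervals. Indeed, firing at successive peaks gives the levels $p(c),p(p(c)),\dots$, which tend to $M$, after which we wait for the required descent. Repeating two motifs many times and joining them by two fixed links approximates any convex combination of their points. The closure is therefore convex.

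Finally, suppose that a sequence of motif points converges to $(f,w)$. Play the motifs successively, joined by links. Repeat the $k$th motif for a time exceeding $1$, and exceeding $2^k$ times both the duration and the spike count of the next link together with one period of the next motif. Links and incomplete periods then contribute negligibly to Eq. (2), and the train attains $(f,w)$. ∎

A bounded concave function on $(0,\infty)$ is nondecreasing. Hence $W_n^+$ is nondecreasing, and similarly $W_n^-$ is nonincreasing. Also, $W_c(0+)=\Omega(0)$, because $E(c,x)/T(c)\to0$ as $c\to0$ for every $x>0$.

The function $W_n^+$ is the infimum of the lines $\mu+\lambda f$ above it. Each such line has $\lambda\ge0$ and $\mu\ge\Omega(0)$. A motif of length $N$ lies on or below the line exactly when $Y_{\Omega-\mu}\le N\lambda$. By Lemma 1, $W^+=W_n^+$ follows if, for every $\lambda\ge0$ and every $\psi=\Omega-\mu$ with $\mu\ge\Omega(0)$,

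$$
Y_\psi\le N\lambda\text{ for all motifs with }N\le n
\quad\Longrightarrow\quad
Y_\psi\le N\lambda\text{ for all motifs}. \tag{9}
$$

Likewise, using the lines $\mu-\lambda f$, the identity $W^-=W_n^-$ follows from (9) for $\psi=\mu-\Omega$ with $\mu\le\Omega(0)$.

### 4.4 Derivation of the dwell-time inequality (Theorem 1)

Changing variables on each monotone piece of the periodic trace gives

$$
Y_\psi=\int\psi(x)\sum_{t:\,C(t)=x}\frac1{|C'(t)|}\,dx,
$$

where the sum runs over one period. Fix $x$ different from all $c_i$ and $p(c_i)$. Upward and downward crossings of $x$ alternate, and we pair each upward crossing with the next downward crossing.

An upward crossing in interval $i$ requires $c_i<x<p(c_i)$ and contributes $\rho_+(c_i,x)$. If its partner lies in the same interval, the partner contributes $\rho_-(c_i,x)$. Otherwise, the partner lies in an interval $j$ that began while calcium was above $x$. Then $c_j>x>c_i$, and (7) gives $\rho_-(c_j,x)<\rho_-(c_i,x)$.

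Each interval contains at most one upward crossing of $x$. Therefore,

$$
Y_\psi\le\sum_i\int_{c_i}^{p(c_i)}\psi(x)\,[\rho_+(c_i,x)+\rho_-(c_i,x)]\,dx=\sum_iJ_\psi(c_i).
$$

If the input is not constant-ISI, then $c_i<c_{i+1}$ for some $i$. The strict case occurs for almost every $x\in(c_i,c_{i+1})$, which proves the statement on equality.

Now let $\psi\ge0$ be nondecreasing and vanish on $[0,\theta)$. For $0<c<\theta$,

$$
J_\psi(c)\le\int_0^\infty\psi(u(s,c))\,ds\le\int_0^\infty\psi(u(s,\theta))\,ds=J_\psi(\theta). \tag{10}
$$

For $\psi=\mathbf 1_{(\theta,M]}$ and $c\ge\theta$, we also have $J_\psi(c)=T(c)\le T(\theta)$. By (3), the time above $\theta$ in one period is at most $NT(\theta)$. ∎

### 4.5 Derivation of the bounds for U-shaped rules (Theorem 2)

**Upper boundary.** We verify (9) for $n=1$. Let $\psi=\Omega-\mu$ with $\mu\ge\Omega(0)$, and suppose that $J_\psi\le\lambda$. The positive part $\psi_+$ is nondecreasing. If it vanishes on $[0,M)$, there is nothing to prove. Otherwise, put $\theta=\inf\{x:\psi(x)>0\}$.

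For $c\ge\theta$, the regular cycle stays above $\theta$ except possibly at its endpoints, so $J_{\psi_+}(c)=J_\psi(c)\le\lambda$. By (10), the same bound holds for $c<\theta$. Theorem 1 gives $Y_\psi\le Y_{\psi_+}\le N\lambda$, which proves (4).

**Lower boundary.** Write $\Omega=L+R$, where $L(x)=\Omega(\min\{x,x_0\})$. Then $L\ge\min\Omega$ is nonincreasing and $R\ge0$ is nondecreasing. Let $L_c$ and $R_c$ be their constant-ISI curves.

A regular cycle of level $c$ spends a fraction $1$ of its time above $x$ if $x\le c$, and a fraction $E(c,x)/T(c)$ otherwise. This fraction is nondecreasing in $c$. Hence $R_c(f)$ is nondecreasing in $f$.

Fix $f_0$ and set $\delta=W_c(f_0)-\min\Omega$, so that $R_c(f_0)\le\delta$. Then

$$
\begin{aligned}
W_1^-(f)&\le W_c(f)\le L_c(f)+\delta &&(f\le f_0),\\
W_1^-(f)&\le W_c(f_0)=\min\Omega+\delta\le L_c(f)+\delta &&(f\ge f_0).
\end{aligned}
$$

The convex function $W_1^--\delta$ therefore lies below the convex envelope of $L_c$. By (4) applied to the nondecreasing rule $-L$, this envelope is the smallest attainable weight for the rule $L$. It is at most $W^-$ because $L\le\Omega$. Taking the infimum over $f_0$ proves (5). ∎

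### 4.6 Derivation of the solution for two sharp thresholds (Theorem 3)

#### 4.6.1 Explicit boundaries

By Theorem 1, the fractions of time above $\alpha_2$ and in $[\alpha_1,\alpha_2]$ are at most $\min\{1,fT(\alpha_2)\}$ and $\min\{1,fT(\alpha_1)\}$, respectively. Thus the expressions in (a) bound every motif and, by Lemma 1, every attainable point.

The regular cycle of level $\alpha_2$ has weight $\Omega_p$. If $p(\alpha_1)\le\alpha_2$, the cycle of level $\alpha_1$ has weight $\Omega_d$. Mixing these with the limit $f\to0$ attains the sloping parts of the bounds. The monotonicity of $W_1^\pm$ gives the flat parts. This proves (a).

#### 4.6.2 Sufficiency of two intervals

By (a), we may assume that $p(\alpha_1)>\alpha_2$. We call $[\alpha_1,\alpha_2]$ the *window*. For $\mu\le\Omega_0$, the function $\psi=\mu-\Omega$ equals $-A$ below the window, $B$ in it, and $-D$ above it, where

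$$
A=\Omega_0-\mu,\qquad B=\mu-\Omega_d,\qquad D=\Omega_p-\mu,\qquad 0\le A\le D.
$$

If $B\le0$, then (9) is immediate. We assume $B>0$ and write $h=h_\psi$.

**Lemma 2.** *Let $c<e$ and $p(c)>\alpha_2$. Let $v\le\tilde v$ be two traces on $s\ge0$, each of which rises monotonically to $\alpha_2$, stays above it for one interval of time, and then descends to zero. Suppose that the final descents follow $u(\cdot,c)$ and $u(\cdot,e)$, respectively, and that the traces spend equal times below $\alpha_1$ on the way up. For $0<c'\le\alpha_2$, the integral of $\psi$ until the descent through $c'$ is at least as large for $v$ as for $\tilde v$.*

*Proof.* For $0<x\le\alpha_2$, let $\ell(x)\ge0$ be the delay of $\tilde v$ relative to $v$ in descending through $x$. By (7),

$$
\ell'(x)=\rho_-(c,x)-\rho_-(e,x)>0.
$$

The trace $v$ reaches $\alpha_2$ no earlier and descends more slowly, so it spends at least as long in the window. It spends at least $\ell(\alpha_2)$ less time above the window, which gains at least $D\ell(\alpha_2)$. Its only possible loss is below the window, when $c'<\alpha_1$. This loss is

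$$
A[\ell(\alpha_1)-\ell(c')]\le D\ell(\alpha_2). \qquad ∎
$$

Suppose that the hypothesis of (9) holds for $n=2$, but some motif has a positive *surplus* $Y_\psi-N\lambda$. By repeating it many times and adding one fixed detour, we may assume that it visits levels below $\alpha_1$ and above $\alpha_2$. The first two steps below modify it without decreasing its surplus.

*Step 1: spikes below the window.* Consider a maximal time interval on which $C<\alpha_1$. Let its first and last spikes have levels $c$ and $e$. Then $p(e)\ge\alpha_1$. We also have $e\ge c$. Otherwise $p(c)>\alpha_1$, so calcium would rise monotonically from $c$ to $\alpha_1$ whatever spikes followed, and no spike could have level $e<c$.

The initial descent therefore passes through $e$. Fire at that moment and cut out the trace up to the last spike. This removes only time with $\psi\le0$ and does not increase $N$. After this is done for every such interval, each spike below $\alpha_1$ occurs in a falling phase, and all levels satisfy $p(c_i)\ge\alpha_1$.

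*Step 2: spikes above the window.* Call a spike *low* if it occurs in a falling phase at a level at most $\alpha_2$. Low spikes exist by Step 1. Suppose that a spike has level $c\le\alpha_2$, that $p(c)>\alpha_2$, and that its successor is not low. Let $c'$ be the level of the next low spike.

Each intervening spike occurs in a rising phase or above $\alpha_2$, so by induction its level exceeds $c$. By Step 1, its level is also at least $\alpha_1$. Let $\tilde v$ be this part of the trace, continued without the final low spike. It rises through $\alpha_2$ and stays above it until the final descent. It dominates $v=u(\cdot,c)$ because its current is never smaller, and the two traces coincide below $\alpha_1$ on the way up. By Lemma 2, we may replace this part by the single interval $b(c,c')$.

Each replacement reduces $N$ and preserves the conclusions of Step 1. When no replacement is possible, a spike with $c_i\le\alpha_2$ either has a low successor or satisfies $p(c_i)\le\alpha_2$. In both cases, $c_{i+1}\le\alpha_2$. Hence all levels are at most $\alpha_2$.

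*Step 3: spikes in the window.* Put $\hat c_i=\min\{c_i,\alpha_1\}$, with cyclic indices. If $c_{i+1}<\alpha_1$, interval $i$ contributes exactly $h(c_i,\hat c_{i+1})$. Otherwise, prolong it until calcium descends to $\alpha_1$. This adds only time in the window, because either calcium is already falling or $p(c_i)\le\alpha_2$. In both cases the contribution is at most $h(c_i,\hat c_{i+1})$.

When $c_i>\alpha_1$, apply Lemma 2 to $u(\cdot,\alpha_1)\le u(\cdot,c_i)$. We obtain

$$
Y_\psi\le\sum_i h(\hat c_i,\hat c_{i+1}). \tag{11}
$$

*Step 4: rearrangement.* For $x<y\le\alpha_1\le p(x)$ and $0<x'<y'\le\alpha_1$,

$$
h(x,y')+h(y,x')-h(x,x')-h(y,y')
=A\int_{x'}^{y'}[\rho_-(x,z)-\rho_-(y,z)]\,dz\ge0. \tag{12}
$$

Sort the $\hat c_i$ as $x_1\le\dots\le x_N$. By repeated use of (12), the sum in (11) does not decrease when starting and ending levels are paired in opposite order. Thus,

$$
Y_\psi\le\frac12\sum_i\big[h(x_i,x_{N+1-i})+h(x_{N+1-i},x_i)\big].
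$$

Each bracket is the yield of a motif of length two and is at most $2\lambda$. This contradicts the positive surplus and proves (b).

#### 4.6.3 Necessity of two intervals

We write $J_\mu$ for $J_{\mu-\Omega}$. We will find $\mu<\Omega_0$ for which $J_\mu$ has two different global maximizers in $(0,\alpha_1]$.

For $H$ near $H_*$, we have $p(0)>\alpha_1$ and $p(\alpha_1)>\alpha_2$. For $0<c\le\alpha_1$,

$$
J_\mu(c)=-A\int_c^{\alpha_1}(\rho_++\rho_-)(c,x)\,dx+BE(c,\alpha_1)-(\Omega_p-\Omega_d)E(c,\alpha_2). \tag{13}
$$

At $H=H_*$ and $\mu=\Omega_0$, this tends to $BE(0,\alpha_1)>0$ as $c\to0$. We can therefore fix $c_0\in(0,\alpha_1)$ and $\mu_0\in(\Omega_d,\Omega_0)$ such that $J_{\mu_0}(c_0)>0$ for all $H$ near $H_*$.

For $H$ slightly below $H_*$, define $c_*>0$ by $p(c_*)=\alpha_2$. Then $c_*\to0$ as $H\uparrow H_*$. By (7), the integral in (13) is at least $\tau\log(\alpha_1/c)$. Hence, for $H$ close enough to $H_*$, we have $c_*<c_0$ and $J_{\mu_0}(c_*)<0$. Fix such an $H$, and let $\mu\in[\mu_0,\Omega_0]$.

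By (7) and (13), $J_\mu$ is nondecreasing on $(0,c_*]$. On $[c_*,\alpha_2]$, the time in the window is strictly decreasing in $c$ by (7), and the time above it is nondecreasing. Thus $J_\mu$ decreases on $[\alpha_1,\alpha_2]$, and $J_{\Omega_0}$ decreases strictly on all of $[c_*,\alpha_2]$. For $c\ge\alpha_2$, we have $J_\mu(c)\le0<J_\mu(c_0)$. The global maximum is therefore attained in $[c_*,\alpha_1]$.

The first two terms of (13) are Lipschitz near $c_*$, uniformly in $\mu$. By (8), there is $c_1\in(c_*,c_0)$, independent of $\mu$, such that $J_\mu\le J_\mu(c_*)$ on $[c_*,c_1]$. The continuous function

$$
\mu\longmapsto\max_{c\in[c_1,\alpha_1]}J_\mu(c)-J_\mu(c_*)
$$

is positive at $\mu_0$ and negative at $\Omega_0$. At a zero of this function, $J_\mu$ has two global maximizers $x<y\le\alpha_1$, with common value $\lambda$.

The line $\mu-\lambda f$ lies below $W_c$, and hence below $W_1^-$. Since $A>0$, Eq. (12) gives $h(x,y)+h(y,x)>2\lambda$. The motif that alternates between $x$ and $y$ lies strictly below this line. This proves (c). ∎

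### 4.7 Construction of rules that require long motifs (Theorem 4)

We first construct a function that favors $n$ levels equally. We then perturb it to favor one cyclic order of these levels.

#### 4.7.1 Selection of the levels

Choose $m\in(0,p(0))$ so small that $E(0,m)>s_0$. Choose $c_1\in(0,m)$, and put

$$
F_0(c)=E(c,m),\qquad \lambda=F_0(c_1)>s_0.
$$

We define $c_1<\dots<c_n<m$ and $d_1,\dots,d_n>0$ inductively, writing

$$
E_j(c)=E(c,p(c_j)),\qquad F_j=F_{j-1}-d_jE_j.
$$

The function $E_j$ vanishes for $c\le c_j$, is positive for $c>c_j$, and is $C^1$ on $(c_j,m)$.

Suppose that $F_{j-1}(c_j)=\lambda$ and $F_{j-1}'(c_j)>0$, as is true for $j=1$. The ratio $R_j=(F_{j-1}-\lambda)/E_j$ is $C^1$ on $(c_j,m)$ and positive just above $c_j$. By (8), it tends to zero at $c_j$.

If $j<n$, choose a small positive regular value $d_j$ in the range of $R_j$. This is possible because the critical values of a $C^1$ function of one variable have measure zero (Sard's theorem). Let $c_{j+1}$ be the first point at which $R_j=d_j$. Then $F_j-\lambda=(R_j-d_j)E_j$ is negative on $(c_j,c_{j+1})$, and it vanishes with positive derivative at $c_{j+1}$. This continues the induction. For $j=n$, the ratio $R_n$ is bounded on $(c_n,M)$, and we take $d_n=2+\sup R_n$.

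The function $\Delta=\lambda-F_n$ is now nonnegative on $(0,M)$. It vanishes exactly at $c_1,\dots,c_n$ and is bounded away from zero outside any neighborhood of these points. Near each $c_j$,

$$
|c-c_j|+E_j(c)\le\mathrm{const}\cdot\Delta(c). \tag{14}
$$

On the left of $c_j$, this follows from $F_{j-1}'(c_j)>0$. On the right, it follows from $\Delta\ge d_jE_j/2$ and (8).

Define

$$
\psi_0=\mathbf 1_{(m,M]}-\sum_{j=1}^n d_j\mathbf 1_{(p(c_j),M]}.
$$

For an interval of length $s$ starting at level $c$, define its *loss* as $\lambda-\int_0^s\psi_0(u(r,c))\,dr$. Since $\psi_0\le1$, the integral is at most $s_0$ for $s\le s^*(c)$. During the falling phase, the integrand is first nonpositive and then nonnegative. The integral is then at most the larger of its value at the peak and its limiting value $F_n(c)$. Consequently,

$$
\begin{aligned}
\text{loss}&\ge\min\{\lambda-s_0,\Delta(c)\}&&\text{for every interval},\\
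\text{loss}&\ge\lambda-s_0&&\text{if the interval ends in the rising phase}.
\end{aligned} \tag{15}
$$

Every interval of length $b(c_i,c_k)$ starting at $c_i$ has zero loss.

#### 4.7.2 Selection of the order

Let $\chi=-K\mathbf 1_{[0,c_2)}+\mathbf 1_{[c_2,m]}$, with $K>0$ to be chosen. Set

$$
q_{ik}=h_\chi(c_i,c_k),\qquad r_{il}=\int_{c_l}^{c_{l+1}}\rho_-(c_i,x)\,dx.
$$

By (7), $r_{il}$ is strictly decreasing in $i$. For a permutation $\pi$ of $\{1,\dots,n\}$,

$$
\sum_iq_{i,\pi(i)}=\mathrm{const}-Kr_{\pi^{-1}(1),1}+\sum_{l=2}^{n-1}\ \sum_{i:\pi(i)\le l}r_{il}.
$$

For large $K$, every maximizer has $\pi(n)=1$. Subject to this condition, the $l$th inner sum is largest exactly when its index set is $\{n,1,\dots,l-1\}$. The unique maximizer is therefore the cycle

$$
\sigma:\ 1\to2\to\dots\to n\to1.
$$

It remains optimal if a sufficiently small $\varepsilon>0$ is added to every entry $q_{ik}$ with $k\ne\sigma(i)$.

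We use duality for the assignment problem [12]: if $\sigma$ maximizes $\sum_i\tilde q_{i,\pi(i)}$ for a real square matrix $\tilde q$, there are numbers $y_i,z_k$ with $\tilde q_{ik}\le y_i+z_k$, and equality holds for $k=\sigma(i)$. Apply this to the modified matrix. Then choose

$$
\xi=e_0\mathbf 1_{(m,M]}+\sum_{j=1}^{n-1}e_j\mathbf 1_{(p(c_j),M]}
$$

such that

$$
h_\xi(c_i,c_k)=e_0E(c_i,m)+\sum_{j<i}e_jE_j(c_i)=-y_i-z_i.
$$

These equations are triangular with positive diagonal, so they have a solution. For $\zeta=\chi+\xi$, we obtain

$$
\begin{aligned}
h_\zeta(c_i,c_k)&=z_k-z_i&&(k=\sigma(i)),\\
h_\zeta(c_i,c_k)&\le z_k-z_i-\varepsilon&&(k\ne\sigma(i)).
\end{aligned} \tag{16}
$$

#### 4.7.3 Comparison with all other motifs

Consider any motif with levels $x_1,\dots,x_N$. Let $\bar x_i$ be a point of $\{c_1,\dots,c_n\}$ nearest to $x_i$. Let $\ell_i\ge0$ be the loss of interval $i$, and let $Q_i$ be the integral of $\zeta(C)$ over it. We claim that

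$$
Q_i\le h_\zeta(\bar x_i,\bar x_{i+1})+\Lambda(\ell_i+\ell_{i+1}) \tag{17}
$$

for a constant $\Lambda$ independent of the motif.

The function $\zeta$ is bounded and is negative below $c_2$. The time above $c_2$ in one interval is uniformly bounded, so $Q_i$ is uniformly bounded above. It therefore suffices to prove (17) when $\ell_i+\ell_{i+1}$ is below a fixed small constant.

In that case, (15) shows that the interval ends in the falling phase, that $\Delta(x_i)\le\ell_i$, and that $\Delta(x_{i+1})\le\ell_{i+1}$. Hence $Q_i=h_\zeta(x_i,x_{i+1})$, and $(x_i,x_{i+1})$ is close to some $(c_j,c_k)$. Near this point, $h_\zeta(x,x')$ is a Lipschitz function plus a constant multiple of $E_j(x)$, because $p(c_j)$ is the only jump of $\zeta$ that $u(\cdot,c_j)$ can meet with zero slope. Equation (14) now gives (17).

Put $\psi=\psi_0+\delta\zeta$, where $0<\delta<1/(2\Lambda)$. Summing (17) and using (16), we find

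$$
Y_\psi\le N\lambda-(1-2\delta\Lambda)\sum_i\ell_i-\delta\varepsilon\nu,
$$

where $\nu$ counts the transitions $\bar x_i\to\bar x_{i+1}$ that do not follow $\sigma$.

Thus $Y_\psi\le N\lambda$ for every motif. Equality holds for the motif with intervals $b(c_1,c_2),\dots,b(c_{n-1},c_n),b(c_n,c_1)$. If $N<n$, then $\nu\ge1$, and so

$$
Y_\psi\le N(\lambda-\delta\varepsilon/n). \tag{18}
$$

For small $\delta$, the function $\psi$ increases through the values $-\delta K$, $\delta$, and $1+\delta e_0$. It then decreases at each $p(c_j)$ and ends below $-\delta K$. Hence, for any constant $\mu$, the rule $\Omega=\mu-\psi$ is U-shaped with $\min\Omega<\Omega(0)<\Omega(M)$. At the rate $f$ of the selected motif, Lemma 1 and Eq. (18) give

$$
W^-(f)=W_n^-(f)=\mu-\lambda f<\mu-(\lambda-\delta\varepsilon/n)f\le W_{n-1}^-(f).
$$

Finally, smooth each jump of $\psi$ monotonically within a short interval on its higher side. The resulting function $\tilde\psi\le\psi$ is smooth and unimodal, and it still satisfies (18) for $N<n$. As the smoothing intervals shrink, the yield of the selected motif tends to $n\lambda$ by dominated convergence. For sufficiently short intervals, the smooth U-shaped rule $\mu-\tilde\psi$ therefore satisfies $W_n^-(f)<W_{n-1}^-(f)$. ∎
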